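\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Merging fine clusters without knowing the number of subspaces: The sharp threshold for the angle model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Menon, Gokularam and Kalyani cluster points from a union of subspaces by merging fine initial clusters according to the distributions of their angles. In their model the angles are Gaussian and only pairwise independent. Their guarantee needs initial clusters of size of order $D^{-2}$, where $D$ is the Bhattacharyya distance between the within-subspace and between-subspace laws. We find the exact requirement in this model. Suppose that $N$ points are shared in comparable numbers by a fixed, unknown number of subspaces, and that the initial clusters are pure and of size $\omega\ge2$, with $N/\omega\to\infty$. Let $J$, which is at least of order $ND$, be the smallest total Bhattacharyya distance between the angle profiles of two subspaces. A parameter free, polynomial time algorithm returns the true clustering with probability tending to one if $\omega J\ge(1+\epsilon)\log(N/\omega)$. No algorithm has this guarantee if $\omega J\le(1-\epsilon)\log(N/\omega)$. Thus the threshold is the same as for mutually independent angles. We show that this is false for $\omega=1$. We also give a finite-sample bound for the original statistic, valid for any number of subspaces, which replaces $D^{-2}$ by $D^{-1/2}\log N$.
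\end{abstract}

\section{Introduction}
\textit{Subspace clustering} asks for the partition of a dataset according to the linear subspaces in which its points lie. Much of its theory assumes that the points are uniformly distributed on the unit sphere of each subspace. Under this assumption, recovery guarantees are known for thresholding \cite{heckel}, for spectral clustering of thresholded inner products \cite{ligu} and for the $K$-subspaces method \cite{wang}. These algorithms take the number of subspaces or a tuning parameter as input.

Another approach first forms small clusters and then combines them \cite{menon,lihannig}. Menon, Gokularam and Kalyani \cite{menon} do this with no input parameter. They compare the angles inside a cluster with the angles from that cluster to another one, and merge the two when the empirical Bhattacharyya distance is small. Their analysis makes no use of uniformity. It assumes that each angle has a Gaussian law determined by the subspaces of its endpoints, and that any two angles are independent.

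If the angles were mutually independent, they would form a weighted stochastic block model. Sharp recovery thresholds for block models are known for binary and discrete weights \cite{abbe,jogloh,yun}, for unknown densities \cite{xu}, for general non-homogeneous weights \cite{dreveton} and for Gaussian weights \cite{pandey}. All of these results assume independent edges. Dependence has been studied for particular mechanisms, such as a latent geometric graph \cite{peche} or auxiliary vertex labels \cite{esmaeili}. Groups of observations that share a label are also known to make nonparametric mixtures identifiable and consistently estimable \cite{vandermeulen,ritchie}. We know of no earlier sharp threshold that assumes only pairwise independence.

\subsection{Motivation}
Theorems 1 and 2 of \cite{menon} compare an estimate of the Bhattacharyya distance $D$ with the threshold $1/\sqrt{t-1}$. Here $t$ is the number of independent angles used, and is at most half the cluster size. When the two laws have equal means, their sufficient condition is $t\ge(4+o(1))D^{-2}$ as $D\to0$. Their Corollary 1 then treats one merging step. The authors observe that clusters of three or four points work in experiments, and leave tighter conditions open.

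The block model results cannot close this gap. Pairwise independence allows the matrix of angles to carry structure that is unrelated to the subspaces and much stronger than the signal. As we will see, such structure can make the true clustering unidentifiable from the angles alone.

\subsection{Contributions}
Let $\omega$ be the size of the initial clusters and $J$ the separation in Definition \ref{dJ}.
\begin{itemize}
\item For a fixed number of subspaces with comparable numbers of points, we prove that the threshold for recovering the true clustering is
\[
\omega J=\log(N/\omega)
\]
throughout the range $2\le\omega=o(N)$ (Theorems \ref{tmain} and \ref{tconv}). The algorithm is given only the angles and the initial clustering.
\item We show that the hypothesis $\omega\ge2$ cannot be dropped, even when $J$ is of order $N$ (Theorem \ref{tone}).
\item For any number of subspaces and finite $N$, we show that the statistic of \cite{menon}, computed from all the angles, needs clusters of size only $O(D^{-1/2}\log N)$ for $D\le1$ (Theorem \ref{tfinite} and Corollary \ref{cfinite}).
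\end{itemize}

\subsection{Organization of the paper}
Section \ref{sdef} fixes the notation and Section \ref{salg} describes the algorithm. Section \ref{sth} contains the model and the results, and Section \ref{sutil} discusses their scope. The longer proofs are in the appendices.

\section{Overview and Essential Definitions}\label{sdef}
There are $N$ points $x_1,\dots,x_N$ and $L\ge2$ subspaces. The point $x_i$ belongs to subspace $z_i$, and subspace $a$ has $N_a\ge3$ points. The \emph{true clustering} is the partition of the indices by the value of $z_i$. We observe the angles $\theta_{ij}=\theta(x_i,x_j)$. The law of an angle between points of subspaces $a$ and $b$ is $F_{ab}=F_{ba}$.

\begin{definition}
An initial clustering is \emph{pure} if each of its clusters lies in one subspace. We write $\omega$ for the size of its smallest cluster, and put $P=N/\omega$ and $\Lambda=\log P$.
\end{definition}

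\begin{definition}
The Bhattacharyya distance is $D_B(F,F')=-\log\int\sqrt{dF\,dF'}$. The Hellinger distance is $H=(1-e^{-D_B})^{1/2}$.
\end{definition}
The distance $H$ is a metric, $H^2\le D_B$, and
\begin{equation}\label{eDB}
D_B\big(\mathcal N(\nu,\rho^2),\mathcal N(\nu',\rho'^2)\big)=\frac{(\nu-\nu')^2}{4(\rho^2+\rho'^2)}+\frac12\log\frac{\rho^2+\rho'^2}{2\rho\rho'}.
\end{equation}

\begin{definition}\label{dJ}
The separation of the subspaces is
\[
J=\min_{a\ne b}\ \sum_{c=1}^LN_c\,D_B(F_{ac},F_{bc}).
\]
\end{definition}
The distance used in \cite{menon} is $D_B(F_{aa},F_{ab})$, which appears here as the term $c=a$. The factors $N_c$ arise because we compare two clusters through their angles to almost all the other points. This requires rough labels for those points, and the main work is to obtain and use such labels in spite of the dependence.

\smallskip
\noindent\textbf{Other Notations:} $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius or Hilbert--Schmidt norm. For $X\succeq0$, $\|v\|_X=(v^TXv)^{1/2}$. The all-ones vector is $\one$. We set
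\[
K=\lceil\log\log\Lambda\rceil,\qquad \tau=\Lambda^{1/4},\qquad \gamma=\Lambda^{-1/50},\qquad M=e^{K^3}.
\]
We write $u\lesssim v$ for $u\le\Lambda^{o(1)}v$, where the $o(1)$ is deterministic and uniform as $P\to\infty$. In particular $e^{K^j}\lesssim1$ for every fixed $j$. An event holds \emph{w.h.p.}\ if it fails with probability $O(1/M)$. By Markov's inequality, if $U\ge0$ and $\E U\lesssim v$, then $U\lesssim v$ w.h.p.

\section{Algorithm}\label{salg}
The algorithm follows a rough classification by a precise test, as in \cite{gao}, and it discretizes the observations, as in \cite{xu}. If a step is undefined, for example because a fold is empty, it returns the initial clustering.

\subsection{Groups, folds and centres}
Cut every initial cluster, in the order of its indices, into \emph{groups} with at least $\omega$ and fewer than $2\omega$ points. There are between $P/2$ and $P$ groups. Split each group $g$ into halves $g'$ and $g''$ with at least $\lfloor\omega/2\rfloor$ points each. Send the groups independently and uniformly to $K$ folds.

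There is one \emph{round} for each $j=2,\dots,K$. Its \emph{target} groups are those in folds $1$ and $j$. Four other folds are named $Q$ (quantiles), $A$ (anchors), $T$ (training) and $C$ (calibration). The points of the remaining $K-6$ folds form the \emph{reference} set $R$, and $r=|R|$.

We use the following routine twice. Given a finite list of items in a seminormed space, call an item \emph{dense} if at least a fraction $1/K$ of the list lies within distance $\tau$ of it. The routine \textsc{Centres} returns a maximal family of dense items with pairwise distances greater than $4\tau$. It returns at most $K$ items.

\begin{lemma}\label{lcen}
Suppose that the list has $L$ classes, each holding at least a fraction $2/K$ of the items. Let $y_1,\dots,y_L$ be more than $8\tau$ apart. Call an item of class $a$ good if it is within $\tau/2$ of $y_a$. If less than a fraction $1/K$ of the items are not good, then \textsc{Centres} returns exactly $L$ items, one within $3\tau/2$ of each $y_a$.
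\end{lemma}
\begin{proof}
Every good item is dense. Every dense item is within $\tau$ of a good item, and hence within $3\tau/2$ of some $y_a$. Two dense items are at most $3\tau$ apart if they are near the same $y_a$, and more than $5\tau$ apart otherwise.
\end{proof}

\subsection{Labelling the reference points}\label{slab}
Divide the real line into $K$ intervals, called \emph{bins}, that share the angles among the points of $Q$ as equally as possible. For a half $h$ and a group $g\in A$, take the angles between the first $\lfloor\omega/2\rfloor$ points of $h$ and all the points of $g$. Let $\hat p(h,g)\in\mathbb R^K$ list their relative frequencies in the bins, and put
\[
v_h=\frac{\omega}{\sqrt P}\,\big(\hat p(h,g)\big)_{g\in A}.
\]
Let $\hat X$ maximize, up to an additive error of $1$, the concave function
\begin{equation}\label{eprog}
\Phi(X)=\frac1{|T|^2}\sum_{g_1,g_2\in T}\log\big(1+\|v_{g_1'}-v_{g_2'}\|_X\big)
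\quad\text{over}\quad X\succeq0,\quad \tr X+\sum_{g\in T}\|v_{g'}-v_{g''}\|_X^2\le P,
\end{equation}
where $|T|$ counts groups. This is a variant of the metric learning program of Xing, Ng, Jordan and Russell \cite{xing}. Its constraint suppresses directions in which the two halves of a group differ.

Apply \textsc{Centres} to $(v_{g'})_{g\in T}$ with the seminorm $\|\cdot\|_{\hat X}$, and let $\hat L$ be the number of items returned. Label each half $h$ in $R$ by the returned item nearest to $v_h$. Finally, give each point $k\in R$ the label $\hat z_k$ of the \emph{other} half of its group. This borrowed label does not depend on $x_k$, so its errors do not bias the angles at $x_k$. The same principle underlies co-training \cite{blum}.

\subsection{Algorithm for merging}
Let $\mathcal F$ be the finite set of functions $f(c,\theta)$, $1\le c\le\hat L$, that are constant in $\theta$ on each bin and take values in $K^{-1}\mathbb Z\cap[-K,K]$. For $f\in\mathcal F$ and a point $x$, put
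\[
\ell(x)=r^{-1/2}\big(f(\hat z_k,\theta(x,x_k))\big)_{k\in R}.
\]
Suppose that $C$ has $m$ groups. Let $\Delta$ be the $m\times r$ matrix with one row $m^{-1/2}(\ell(x_t)-\ell(x_{t'}))^T$ for each of them, where $t$ and $t'$ are its first two indices. The weights and the score of a target group $g$ are
\begin{equation}\label{escore}
w=\one-\Delta^T(\gamma I+\Delta\Delta^T)^{-1}\Delta\one,\qquad
Y_g(f)=\frac{\sqrt\omega}{|g|}\sum_{i\in g}\ip{w}{\ell(x_i)}.
\end{equation}
Note that $\ell$, $\Delta$ and $w$ depend on $f$.

The vector $w$ minimizes $\|\Delta w\|^2+\gamma\|w-\one\|^2$, and so is a ridge form of calibration weighting \cite{deville}. To see its purpose, suppose that $f(c,\theta(x,x'))$ contains a centred term $\phi(x)\phi(x')$. With equal weights, the noise in every score would contain the same random factor $r^{-1/2}\sum_k\phi(x_k)$. The weights make such factors small.

Let $\mathcal F_g$ be the set of $f$ for which $\|\ell(x_i)\|\le1$ at the first index $i$ of $g$. The distance from $g$ to another target group $\tilde g$ is
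\begin{equation}\label{edist}
d(g,\tilde g)=\max_{f\in\mathcal F_g}|Y_g(f)-Y_{\tilde g}(f)|.
\end{equation}

\begin{algorithm}[h]
\caption{Merging with borrowed labels}\label{alg}
\textbf{Input}: The angles $\theta_{ij}$ and an initial clustering.
\begin{algorithmic}[1]
\State Form the groups and the folds.
\For{each round $j=2,\dots,K$}
\State Compute the bins and the labels $\hat z_k$, $k\in R$, as in Section \ref{slab}.
\State Compute $Y_g\in\mathbb R^{\mathcal F}$ for every target group by (\ref{escore}).
\State Apply \textsc{Centres} to these vectors with the norm $\|\cdot\|_\infty$.
\State Link each target group $g$ to the returned group $\tilde g$ that minimizes (\ref{edist}).
\EndFor
\end{algorithmic}
\textbf{Output}: The connected components of the links.
\end{algorithm}

\section{Theoretical Analysis}\label{sth}
\subsection{Assumptions and their role}
\begin{assumption}\label{a1}
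The points are independent, the points of subspace $a$ have a common law $\Pi_a$, and $\theta$ is a symmetric measurable function. Each $F_{ab}$ is a nondegenerate Gaussian law, and any two distinct angles are independent.
\end{assumption}
This is Assumption 1 of \cite{menon}, with the independent sampling of the points made explicit. Since a Gaussian law is not supported on $[0,\pi]$, we allow $\theta$ to be any real function and the points to lie in any measurable space.

\begin{lemma}\label{lstar}
Under Assumption \ref{a1}, for $\Pi_a$-almost every $x$, the angle $\theta(x,x')$ with $x'\sim\Pi_c$ has law $F_{ac}$.
\end{lemma}
\begin{proof}
Let $h_t(x)=\Prob(\theta(x,x')\le t)$. Take an index $i$ of subspace $a$ and two further indices $k,l$ of subspace $c$. Then
\[
\E h_t(x_i)^2=\Prob(\theta_{ik}\le t,\ \theta_{il}\le t)=(\E h_t(x_i))^2.
\]
So $h_t(x_i)$ equals its mean almost surely, simultaneously for all rational $t$.
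\end{proof}

\begin{assumption}\label{a2}
The numbers $L$ and $\alpha>0$ are fixed, and $N_a\ge\alpha N$ for all $a$. The initial clustering is pure and does not depend on the sampled points. Also, $\omega\ge2$ and $P\to\infty$.
\end{assumption}
Everything else, including $\omega$, $\theta$, $\Pi_a$ and $F_{ab}$, may vary with $N$. The theorems of \cite{menon} likewise treat the clusters as pure and fixed.

\subsection{Behaviour of the scores}\label{sscore}
In this subsection, Assumptions \ref{a1} and \ref{a2} hold and $\omega J\ge(1+\epsilon)\Lambda$ for a fixed $\epsilon>0$. The lemmas concern a single round. Let $r_c$ be the number of reference points of subspace $c$. Let $p_{ac}\in\mathbb R^K$ list the masses of the bins under $F_{ac}$, and put $\delta_{ab}=\max_c\|p_{ac}-p_{bc}\|_1$. With $\mathcal F$ defined for $\hat L=L$, set
\[
\sigma_a^2(f)=\sum_c\frac{r_c}r\int f(c,\cdot)^2\,dF_{ac},\qquad
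S_{ab}(f)=\sqrt{\frac\omega r}\sum_cr_c\int f(c,\cdot)\,d(F_{ac}-F_{bc}),
\]
and $S_{ab}=\max\{S_{ab}(f):f\in\mathcal F,\ \sigma_a^2(f)\le1-1/K\}$. The first lemma shows that binning preserves the required separation.

\begin{lemma}\label{lsep}
W.h.p., every fold contains a fraction $(1+o(1))/K$ of the groups and of the points of each subspace, and for all $a\ne b$,
\[
S_{ab}\ge(1-o(1))\sqrt{8(1+\epsilon)\Lambda},\qquad
\frac\alpha2\sqrt{\omega N}\,\delta_{ab}\le S_{ab}\le K\sqrt{\omega N}\,\delta_{ab}.
\]
\end{lemma}

The second shows that the rough labels are mostly correct.

\begin{lemma}\label{llab}
W.h.p., the folds and the points of $Q$, $A$ and $T$ are such that $\hat L=L$ and, after the labels are renumbered, each $\hat z_k$ differs from $z_k$ with conditional probability $\lesssim\Lambda^{-1/4}$.
\end{lemma}

The third bounds the noise in the scores by the level that $P$ independent standard Gaussian variables would reach.

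\begin{lemma}\label{lscore}
Fix $\epsilon'>0$. With probability $1-O(e^{K^2}/M)$ there are $y_1,\dots,y_L\in\mathbb R^{\mathcal F}$ with the following properties, where $z_g$ denotes the subspace of a group $g$.
\begin{itemize}
\item[a)] For every target group $g$, the set $\mathcal F_g$ contains all $f$ with $\sigma_{z_g}^2(f)\le1-1/K$, and
\[
\max_{f\in\mathcal F_g}|Y_g(f)-y_{z_g}(f)|\le(1+\epsilon'+o(1))\sqrt{2\Lambda}.
\]
\item[b)] For $a\ne b$, $\max_{f\in\mathcal F}|y_a(f)-y_b(f)-S_{ab}(f)|=o(S_{ab})$.
\item[c)] Less than a fraction $1/K$ of the target groups have $\|Y_g-y_{z_g}\|_\infty>\tau/2$.
\end{itemize}
\end{lemma}

The three lemmas are proved in Appendix \ref{appA}. Together they give the main result.

\begin{theorem}\label{tmain}
Let Assumptions \ref{a1} and \ref{a2} hold. If, for a fixed $\epsilon>0$,
\[
\omega J\ge(1+\epsilon)\log(N/\omega),
\]
then Algorithm \ref{alg} returns the true clustering, and hence $L$, with probability tending to one.
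\end{theorem}
\begin{proof}
Choose $\epsilon'>0$ with $1+\epsilon'<\sqrt{1+\epsilon}$. Since $Ke^{K^2}/M\to0$, we may assume that the conclusions of Lemmas \ref{lsep}--\ref{lscore} hold in every round. Fix a round.

By Lemmas \ref{lsep} and \ref{lscore}b), $\|y_a-y_b\|_\infty\ge(1-o(1))S_{ab}>8\tau$ for $a\ne b$. By Lemmas \ref{lcen} and \ref{lscore}c), the returned groups can be numbered $g_1,\dots,g_L$ so that $\|Y_{g_b}-y_b\|_\infty\le3\tau/2=o(\sqrt\Lambda)$.

Let $g$ be a target group of subspace $a$. Lemma \ref{lscore}a) gives
\[
d(g,g_a)\le(1+\epsilon'+o(1))\sqrt{2\Lambda}.
\]
For $b\ne a$, the function that attains $S_{ab}$ lies in $\mathcal F_g$. Therefore
\[
d(g,g_b)\ge(1-o(1))S_{ab}-(1+\epsilon'+o(1))\sqrt{2\Lambda}
\ge\big(2\sqrt{1+\epsilon}-1-\epsilon'-o(1)\big)\sqrt{2\Lambda}.
\]
This exceeds $d(g,g_a)$, so $g$ is linked to $g_a$. In particular $g_a$ belongs to subspace $a$, because $d(g_a,g_a)=0$. Each round thus partitions its target groups exactly by subspace. Every group is a target in some round, and fold $1$, which meets every subspace, is a target in all rounds. Hence the connected components form the true clustering.
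\end{proof}

\subsection{Necessity of the conditions}\label{sconv}
The constant in Theorem \ref{tmain} is optimal for every choice of the Gaussian laws.

\begin{theorem}\label{tconv}
Let Assumption \ref{a2} hold, with all initial clusters of size exactly $\omega$. Let $F_{ab}$ be any nondegenerate Gaussian laws such that $\omega J\le(1-\epsilon)\log(N/\omega)$ for a fixed $\epsilon\in(0,1)$. Allot the initial clusters to the subspaces uniformly at random, subject to the sizes $N_a$. There is a model satisfying Assumption \ref{a1} with these laws in which every algorithm, even one that knows the model, returns the true clustering with probability $o(1)$.
\end{theorem}

The proof adapts the standard lower bound for independent edges \cite{abbe,jogloh}, and it applies to mutually independent angles. So Theorem \ref{tmain} shows that dependence does not raise the threshold when $\omega\ge2$. For $\omega=1$ the situation is different.

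\begin{theorem}\label{tone}
Let $L=2$, let the $z_i$ be independent and uniform, and let $q\ge2$ be an integer. Let $F_{11}=F_{22}=F$ and $F_{12}=F'$ be nondegenerate Gaussian laws at total variation distance at most $2^{1-q}$. There is a model satisfying Assumption \ref{a1} in which no algorithm that sees only the angles returns the true clustering with probability above $1/q+q^22^{-N}$.
\end{theorem}

Here $J=ND_B(F,F')$ may be of order $N$. In particular, Assumption \ref{a1} alone cannot justify replacing the given initial clustering by one computed from the angles. Both theorems are proved in Appendix \ref{appB}.

\subsection{A finite-sample bound for the original statistic}\label{sfin}
For disjoint index sets $I$ and $I'$, fit one Gaussian law to all the angles within $I$ and another to all the angles between $I$ and $I'$, using the sample mean and the unbiased sample variance. Their Bhattacharyya distance is the statistic of \cite{menon}, computed without discarding dependent angles. Let $\hat H(I,I')$ be the corresponding Hellinger distance.

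\begin{theorem}\label{tfinite}
Let Assumption \ref{a1} hold. Let $I$ and $I'$ be fixed disjoint sets of at least $\omega$ indices each, from subspaces $a$ and $b$ respectively, where $a=b$ is allowed. For $2\le s\le\omega/50$, with probability at least $1-4e^{-s}$,
\[
|\hat H(I,I')-H(F_{aa},F_{ab})|\le10s/\omega.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{corollary}\label{cfinite}
Let Assumption \ref{a1} hold, with any $L$ and any sizes $N_a$. Take a fixed pure initial clustering with
\[
\omega\ge\frac{150\log N}{\min_{a\ne b}H(F_{aa},F_{ab})}.
\]
Merge two initial clusters whenever $\hat H(I,I')\le30(\log N)/\omega$. The result is the true clustering with probability at least $1-4/N$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{tfinite} with $s=3\log N$ to the fewer than $N^2$ ordered pairs of clusters. Pairs from one subspace have $\hat H\le30(\log N)/\omega$, and all other pairs have $\hat H\ge120(\log N)/\omega$.
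\end{proof}

\subsection{A note on running time}
Program (\ref{eprog}) maximizes a concave function in polynomial dimension. Its feasible set is convex, has polynomial diameter and contains a ball of inverse polynomial radius. The ellipsoid method therefore solves it to the required accuracy in polynomial time \cite{gls}. Since $\hat L\le K$, we always have $|\mathcal F|\le(2K^2+1)^{K^2}=\Lambda^{o(1)}$, and each $f$ requires one linear system. So Algorithm \ref{alg} runs in time polynomial in $N$.

\section{Utility of the results}\label{sutil}
Table \ref{tab} compares the conditions when all $N_a$ are equal, all within-subspace angles have one law and all between-subspace angles have another. If these laws are at Bhattacharyya distance $D$, then $J=2ND/L$. In particular, clusters of two points suffice once $D\ge(1+\epsilon)L\log N/(4N)$.

\begin{table}[h]
\centering
\caption{Separation required with initial clusters of size $\omega$, as $D\to0$}\label{tab}
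\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}
\hline
Result & Lower bound required on $D$ & Scope\\ \hline
\cite[Theorem 2]{menon}, equal means & $(1+o(1))\sqrt{8/\omega}$ & one pair of clusters\\
Corollary \ref{cfinite} & $O(\omega^{-2}\log^2N)$ & whole clustering, any $L$\\
Theorem \ref{tmain} & $(1+\epsilon)L\log(N/\omega)/(2\omega N)$ & whole clustering, fixed $L$, sharp\\ \hline
\end{tabular}
\end{table}

Theorem \ref{tmain} is asymptotic, and its proof gives a very slow rate of convergence. Algorithm \ref{alg} is designed to establish the threshold, and we make no claim about its practical performance. The converse is a worst-case statement over the joint laws that Assumption \ref{a1} allows, so a particular geometric model may be easier. As in \cite{menon}, that assumption is an idealization of the behaviour of real angles. Our results are therefore not comparable with those of \cite{heckel,ligu,wang}, which assume uniformly distributed points and need no initial clustering.

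\section{Conclusions}
In the angle model of \cite{menon}, with a fixed number of subspaces holding comparable numbers of points, the threshold for merging pure clusters of size $\omega$ is $\omega J=\log(N/\omega)$ for all $2\le\omega=o(N)$. It is attained in polynomial time without knowing the number of subspaces, the laws of the angles or their dependence. The sharp threshold for a growing number of subspaces, and the effect of impure initial clusters, remain open.

\appendices
\section{Proofs of results in Section \ref{sscore}}\label{appA}
\begin{proof}[Proof of Lemma \ref{lsep}]
Each subspace has at least $\alpha P/2$ groups, and group sizes differ by a factor of at most two. The number of its groups, or of its points, in a given fold thus has variance $O(K/P)$ times its squared mean. Chebyshev's inequality gives the first claim. In particular $r_c=(1-o(1))N_c$.

For each $a$ and $c$, a fraction bounded away from zero of the angles within $Q$ have law $F_{ac}$, and these angles are pairwise independent. Apply Chebyshev's inequality at the quantiles of $F_{ac}$ of orders $1/K,\dots,(K-1)/K$. By monotonicity, w.h.p.\ their empirical distribution function is uniformly within $2/K$ of that of $F_{ac}$. Hence every bin has mass $O(1/K)$ under every $F_{ac}$. The rest of the proof is deterministic and applies to any sequence of folds and bins with these properties.

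The upper bound on $S_{ab}$ follows from $|f|\le K$. The lower bound in terms of $\delta_{ab}$ follows by taking $f(c,\cdot)=(1-1/K)\operatorname{sign}(p_{ac}-p_{bc})$.

It suffices to prove the remaining bound along a further subsequence of any given subsequence. Put $D_c=D_B(F_{ac},F_{bc})$. Suppose first that some $D_c$ is bounded away from zero. Two distinct Gaussian densities cross at most twice, so their total variation distance, which is at least $1-e^{-D_c}$, is attained on an interval. Replacing this interval by the union of the bins inside it changes both masses by $O(1/K)$. Thus $\delta_{ab}$ is bounded away from zero, and $S_{ab}/\sqrt\Lambda\to\infty$.

Now suppose that all $D_c\to0$. For each $c$, use the affine coordinate $u$ in which $F_{ac}=\mathcal N(0,1)$, with density $\varphi$. In this coordinate write $F_{bc}=\mathcal N(\nu_c,\rho_c^2)$, with density $\varphi_c$. By (\ref{eDB}), $\nu_c\to0$, $\rho_c\to1$ and $8D_c=(1+o(1))(\nu_c^2+2(\rho_c-1)^2)$. So
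\[
v^2=\sum_c\frac{r_c}r\big(\nu_c^2+2(\rho_c-1)^2\big)\quad\text{satisfies}\quad\omega rv^2\ge(8-o(1))\,\omega J.
\]
Pass to a subsequence on which $r_c/r\to\pi_c$, $\nu_c/v\to t_c$ and $(\rho_c-1)/v\to t_c'$. The Gaussian density is differentiable in $L^1$ with respect to its parameters. Hence $(\varphi-\varphi_c)/v\to\psi_c\varphi$ in $L^1$, where $\psi_c(u)=-t_cu-t_c'(u^2-1)$ and $\sum_c\pi_c\int\psi_c^2\varphi=1$.

Fix $B>1$ and let $\phi_c=(1-1/B)\max\{-B,\min\{\psi_c,B\}\}$. On each bin, let $f(c,\cdot)$ be the value of $\phi_c$ at a point of that bin, rounded to $K^{-1}\mathbb Z$. The bin containing a fixed $u$ shrinks to $u$, because its mass tends to zero. So $f(c,\cdot)\to\phi_c$ pointwise and boundedly. It follows that $\limsup\sigma_a^2(f)\le(1-1/B)^2$ and
\[
\frac{S_{ab}(f)}{v\sqrt{\omega r}}\to\sum_c\pi_c\int\phi_c\psi_c\varphi.
\]
The right side tends to $1$ as $B\to\infty$. Hence $S_{ab}^2\ge(8-o(1))\omega J$.
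\end{proof}

\begin{proof}[Proof of Lemma \ref{llab}]
Condition on folds and points of $Q$ for which Lemma \ref{lsep} holds. By Lemma \ref{lstar}, given the anchor points, the vector $v_h$ of a half from subspace $a$ has mean
\[
\mu_a=\omega P^{-1/2}(p_{az_g})_{g\in A}.
\]
Given the anchor points, these vectors are independent and their laws depend only on the subspace. Write $e_h=v_h-\mu_a$, and let $\E_a$ denote expectation over a fresh half from subspace $a$.

Each $\hat p(h,g)$ is formed from at least $\omega^2/3$ angles, and distinct angles are independent. Averaging also over the anchors, we obtain, for every deterministic unit vector $u$,
\begin{equation}\label{emom}
\E\|e_h\|^2\le3,\qquad\E\ip u{e_h}^2\le3/P.
\end{equation}
In particular, w.h.p.\ $\E_a\|e_h\|^2\lesssim1$ for all $a$. Lemma \ref{lsep} gives
\begin{equation}\label{emu}
\|\mu_a-\mu_b\|^2\gtrsim\omega^2\delta_{ab}^2\gtrsim\Lambda/P.
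\end{equation}

\emph{Every feasible $X$ makes the noise small.} For independent random vectors $\xi_j$, symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt} give
\[
\E\sup_{\|u\|\le1}\Big|\sum_j\big(|\ip u{\xi_j}|-\E|\ip u{\xi_j}|\big)\Big|\le4\Big(\sum_j\E\|\xi_j\|^2\Big)^{1/2}.
\]
For $u\sim\mathcal N(0,X)$ we have $\E_u|\ip u\xi|=\sqrt{2/\pi}\,\|\xi\|_X$ and $\E_u\|u\|\le\sqrt{\tr X}$. So if $\sum_j\E\|\xi_j\|^2\lesssim P$, then w.h.p., simultaneously for all $X\succeq0$ with $\tr X\le P$,
\begin{equation}\label{eunif}
\Big|\sum_j\big(\|\xi_j\|_X-\E\|\xi_j\|_X\big)\Big|\lesssim P.
\end{equation}
Given the anchors, apply this to the differences $v_{g'}-v_{g''}=e_{g'}-e_{g''}$ of the training groups from subspace $a$. There are $\gtrsim P$ such groups. For feasible $X$, the Cauchy--Schwarz inequality gives $\sum_g\|v_{g'}-v_{g''}\|_X\le P$. So the expected $X$-norm of a fresh difference is $\lesssim1$. By Jensen's inequality it is at least $\E_a\|e_h\|_X$. Applying (\ref{eunif}) also to $(e_{g'})_{g\in T}$, we conclude that w.h.p., for all feasible $X$,
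\begin{equation}\label{enoise}
\max_a\E_a\|e_h\|_X\lesssim1,\qquad\frac1{|T|}\sum_{g\in T}\|e_{g'}\|_X\lesssim1.
\end{equation}

\emph{The maximizer separates the means.} Let $\pi_a\ge\alpha/3$ be the fraction of training groups from subspace $a$, and put
\[
\bar\Phi(X)=\sum_{a,b}\pi_a\pi_b\log(1+\|\mu_a-\mu_b\|_X).
\]
The function $\log(1+t)$ is subadditive and concave. So (\ref{enoise}) gives $|\Phi-\bar\Phi|=o(\log\Lambda)$ on the feasible set.

Fix $a\ne b$, and let $u$ be the unit vector along $\mu_a-\mu_b$. The matrix
\[
X_0=\frac{P\,uu^T}{1+\sum_{g\in T}\ip u{v_{g'}-v_{g''}}^2}
\]
is feasible. Its denominator is $\lesssim1$ w.h.p.\ by (\ref{emom}), so $\|\mu_a-\mu_b\|_{X_0}\gtrsim\sqrt\Lambda$ by (\ref{emu}). The matrix $X_1=(\hat X+X_0)/2$ is also feasible, and $\|v\|_{X_1}\ge\max\{\|v\|_{\hat X},\|v\|_{X_0}\}/\sqrt2$ for every $v$. Therefore
\[
\pi_a\pi_b\log\frac{1+\|\mu_a-\mu_b\|_{X_0}}{1+\|\mu_a-\mu_b\|_{\hat X}}-\log\sqrt2
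\le\bar\Phi(X_1)-\bar\Phi(\hat X)\le o(\log\Lambda).
\]
Hence $\|\mu_a-\mu_b\|_{\hat X}\gtrsim\sqrt\Lambda$, and in particular this distance exceeds $8\tau$.

By (\ref{enoise}), the fraction of training groups with $\|e_{g'}\|_{\hat X}>\tau/2$ is $\lesssim1/\tau$. So Lemma \ref{lcen} applies with $y_a=\mu_a$, and $\hat L=L$. A reference half is then labelled correctly whenever $\|e_h\|_{\hat X}\le\tau$. By (\ref{enoise}), this fails with conditional probability $\lesssim1/\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lscore}]
Condition on folds and points of $Q$, $A$ and $T$ for which Lemmas \ref{lsep} and \ref{llab} hold. Then $|\mathcal F|=(2K^2+1)^{LK}\le e^{K^2}$ for large $K$. We prove w.h.p.\ estimates for a fixed $f$ and a fixed subspace $a$, uniformly in both, and take a union bound. We write $\E_R$ for expectation over the reference points and $\E_x$ for expectation over a fresh point $x\sim\Pi_a$.

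Let $R'$ and $R''$ be the reference points in first and second halves, and put $\eta=\Lambda^{-1/5}$. By Lemma \ref{llab}, w.h.p.\ each of $R'$ and $R''$ carries at most $\eta r/2$ wrong labels. We work on these two events. The labels on $R'$ depend only on the points of $R''$, and conversely.

\emph{Step 1: Decomposition.} Put
\[
\bar\ell_a=r^{-1/2}\Big(\int f(\hat z_k,\cdot)\,dF_{az_k}\Big)_{k\in R},\qquad
e(x)=\ell(x)-\bar\ell_a,\qquad y_a(f)=\sqrt\omega\,\ip w{\bar\ell_a}.
\]
For a calibration point, $e$ is defined using its own subspace. A star marks a quantity computed with the true labels $z_k$ in place of $\hat z_k$. Lemma \ref{lstar} has two consequences. First, $\E_xe(x)=\E_xe^*(x)=0$. Second, for almost every fixed $x$, the coordinates of $e^*(x)$ are independent and centred under $\E_R$. We also have
\begin{equation}\label{ebasic}
\|e\|,\ \|e^*\|,\ \|\Delta\|_F,\ \|\Delta^*\|_F\le2K,\qquad
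\|e-e^*\|,\ \|\Delta-\Delta^*\|_F\le4K\sqrt\eta.
\end{equation}
Since groups are pure, the rows of $\Delta^*$ are $m^{-1/2}(e^*(x_t)-e^*(x_{t'}))^T$. Its columns are therefore independent and centred under $\E_R$, with norms at most $2K/\sqrt r$. Define $Z(x)=\ip\one{e^*(x)}$, $\zeta=\Delta^*\one$ and
\begin{align*}
\Sigma&=\E_R\,\zeta\zeta^T=\E_R\,\Delta^*\Delta^{*T},&\kappa(x)&=\E_R\,\zeta Z(x)=\E_R\,\Delta^*e^*(x),\\
\beta^\circ&=(\gamma I+\Sigma)^{-1}\zeta,&\beta&=(\gamma I+\Delta\Delta^T)^{-1}\Delta\one.
\end{align*}
Then $w=\one-\Delta^T\beta$ and $\ip w{e(x)}=W_0+W_1+W_2+W_3+W_4$, where
\begin{gather*}
W_0=Z(x)-\ip{\beta^\circ}{\kappa(x)},\qquad
W_1=\sum_{k\in R'}(e_k-e_k^*),\qquad W_2=\sum_{k\in R''}(e_k-e_k^*),\\
W_3=\ip{\beta^\circ}{\kappa(x)-\Delta^*e^*},\qquad
W_4=\ip{\beta^\circ}{\Delta^*e^*}-\ip\beta{\Delta e}.
\end{gather*}
Each term has $\E_xW_j=0$. Put $\lambda=\sqrt{2\Lambda/\omega}\le\sqrt\Lambda$.

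\emph{Step 2: The error terms.} We show that w.h.p.
\begin{equation}\label{eerr}
\log\E_xe^{K\lambda W_j}\le\lambda^2/2,\qquad j=1,2,3,4.
\end{equation}
Fix $x$ and points of $R''$ that give at most $\eta r/2$ wrong labels on $R'$. The terms of $W_1$ are then independent, and they are centred by Lemma \ref{lstar}. This is where borrowing the labels is needed. At most $\eta r$ terms are nonzero, and each ranges over an interval of length at most $4K/\sqrt r$. So $W_1$ has conditional variance at most $4K^2\eta$, and Hoeffding's lemma bounds the conditional mean of $e^{K\lambda W_1}$ by $e^{2K^4\eta\lambda^2}$.

By Jensen's inequality, $\E_xe^{K\lambda W_1}-1$ is nonnegative. Markov's inequality and convexity give, w.h.p.,
\[
\E_xe^{K\lambda W_1}\le1+M\big(e^{2K^4\eta\lambda^2}-1\big)\le e^{2MK^4\eta\lambda^2}\le e^{\lambda^2/2}.
\]
The same argument applies to $W_2$. The variance bound, used at a fresh point and at the calibration points, also gives w.h.p.
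\begin{equation}\label{evar}
\E_x(W_1+W_2)^2\lesssim\eta,\qquad\|(\Delta-\Delta^*)\one\|^2\lesssim\eta.
\end{equation}

Next, $\E_R\|\zeta\|^2\le4K^2$. Both $\Delta^*\Delta^{*T}$ and $\Delta^*e^*(x)$ are sums of $r$ independent terms of Frobenius norm at most $4K^2/r$. Hence w.h.p.
\[
\|\zeta\|\lesssim1,\qquad\|\Delta^*\Delta^{*T}-\Sigma\|_F^2\lesssim1/N,\qquad\E_x\|\Delta^*e^*(x)-\kappa(x)\|^2\lesssim1/N.
\]
With (\ref{ebasic}), (\ref{evar}) and the resolvent identity, this yields
\begin{equation}\label{ebeta}
\|\beta^\circ\|,\ \|\beta\|\lesssim\frac1\gamma,\qquad
\|\beta-\beta^\circ\|\le\frac{\|(\Delta-\Delta^*)\one\|}\gamma+\frac{\|\Delta\Delta^T-\Sigma\|\,\|\zeta\|}{\gamma^2}\lesssim\frac{\sqrt\eta}{\gamma^2}=\Lambda^{-3/50}.
\end{equation}
Therefore $\sup_x|W_4|\lesssim\Lambda^{-3/50}$, and Hoeffding's lemma gives (\ref{eerr}) for $j=4$. For $j=3$ we have $\sup_x|W_3|\lesssim1/\gamma$ and $\E_xW_3^2\lesssim1/(\gamma^2N)$. Using $e^t\le1+t+t^2e^{|t|}$ and $N\ge e^\Lambda$, we get
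\[
\log\E_xe^{K\lambda W_3}\le K^2\lambda^2e^{\Lambda^{3/5}}\E_xW_3^2\le\lambda^2/2.
\]

\emph{Step 3: The main term.} Suppose that $\sigma_a^2(f)\le1+1/K$. We show that w.h.p.
\begin{equation}\label{emain}
\log\Psi\le(1+o(1))\lambda^2/2,\qquad\text{where }\Psi=\E_xe^{\lambda W_0(x)}.
\end{equation}
Fix the calibration points. Regard $Z(x)$ and the coordinates $\zeta_1,\dots,\zeta_m$ as elements of the Hilbert space $\mathcal H$ of square integrable functions of the reference points. Let $\mathcal B:\mathbb R^m\to\mathcal H$ send the $t$-th basis vector to $\zeta_t$, and let $\mathcal B^\dagger$ be its adjoint. Then $\mathcal B^\dagger\mathcal B=\Sigma$ and $\mathcal B^\dagger Z(x)=\kappa(x)$. With $\hat{\mathcal V}=\mathcal B\mathcal B^\dagger=\sum_t\zeta_t\otimes\zeta_t$, we obtain
\[
W_0(x)=\Gamma Z(x),\qquad\Gamma=I-\mathcal B(\gamma I+\mathcal B^\dagger\mathcal B)^{-1}\mathcal B^\dagger=\gamma(\gamma I+\hat{\mathcal V})^{-1}.
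\]
Put $\chi(x,x')=\E_RW_0(x)W_0(x')$, where $x'$ is an independent copy of $x$. Since $\|\Gamma\|\le1$,
\[
\chi(x,x)\le\E_RZ(x)^2\le\sigma_a^2(f)\le1+1/K.
\]
In particular $|\chi|\le2$.

Let $\mathcal V_a=\E_x\,Z(x)\otimes Z(x)$. At least a fraction $\alpha/3$ of the calibration groups come from subspace $a$. So the mean of $\hat{\mathcal V}$ over the calibration points satisfies $\E\hat{\mathcal V}\succeq(2\alpha/3)\mathcal V_a$. The $m$ terms of $\hat{\mathcal V}$ are independent and have norm at most $4K^2/m$. Thus $\E\|\hat{\mathcal V}-\E\hat{\mathcal V}\|_F^2\le16K^4/m$, and w.h.p.\ $\|\hat{\mathcal V}-\E\hat{\mathcal V}\|\le\gamma$, because $m\gtrsim P$. As $\|\Gamma\hat{\mathcal V}\Gamma\|\le\gamma$, we get $\|\Gamma\mathcal V_a\Gamma\|=O(\gamma)$. Hence
\begin{equation}\label{echi}
\E_{x,x'}\chi=0,\qquad
\E_{x,x'}\chi^2=\|\Gamma\mathcal V_a\Gamma\|_F^2\le\|\Gamma\mathcal V_a\Gamma\|\tr\mathcal V_a=O(\gamma).
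\end{equation}

For fixed $x$, the variable $W_0(x)$ is a sum over $k\in R$ of independent centred functions of $x_k$. Since $\|\kappa(x)\|\le4K^2$, each is bounded by $b_0=10K^3/(\gamma\sqrt r)$. We have $\lambda b_0\to0$. Expanding the logarithm of the moment generating function of each term gives
\begin{equation}\label{etaylor}
\log\E_Re^{\lambda W}=\tfrac12\lambda^2\,\E_RW^2+O(\lambda^3b_0)
\end{equation}
for $W=W_0(x)$ and for $W=W_0(x)+W_0(x')$. In particular $\log\E_R\Psi\le(1+o(1))\lambda^2/2$.

If $\lambda\ge K^2$, Markov's inequality gives $\log\Psi\le\log\E_R\Psi+K^3$ w.h.p. This proves (\ref{emain}), since $K^3=o(\lambda^2)$.

If $\lambda<K^2$, we bound the variance of $\Psi$, in the manner of Diaconis and Freedman \cite{df}. Here $b_0/\lambda\lesssim\gamma^{-1}P^{-1/2}$, so the error in (\ref{etaylor}) is $O(\gamma\lambda^4)=o(1)$. Consequently
\[
\operatorname{Var}_R\Psi=\E_{x,x'}\Big[e^{\lambda^2(\chi(x,x)+\chi(x',x'))/2}\big(e^{\lambda^2\chi(x,x')}-1\big)\Big]+O\big(\gamma\lambda^4e^{4\lambda^2}\big).
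\]
The expression in brackets equals $\lambda^2\chi(x,x')+O(\lambda^4e^{4\lambda^2}|\chi(x,x')|)$. By (\ref{echi}) and $e^{4K^4}\lesssim1$, we get $\operatorname{Var}_R\Psi\lesssim\lambda^4\sqrt\gamma$. Chebyshev's inequality gives $\Psi\le\E_R\Psi+\lambda^2/K$ w.h.p. Since $\E_R\Psi\ge1$, this again proves (\ref{emain}).

\emph{Step 4: Conclusion.} Let $x_i$ be a target point of subspace $a$. Given $x_i$, the quantity $\|\ell^*(x_i)\|^2$ is an average of $r$ independent variables in $[0,K^2]$, and its mean is $\sigma_a^2(f)$. It differs from $\|\ell(x_i)\|^2$ by at most $K^2\eta$. By Hoeffding's inequality and a union bound, w.h.p.\ $|\|\ell(x_i)\|^2-\sigma_a^2(f)|\le1/K$ for all such points. This proves the inclusion in a). It also shows that Step 3 covers every $f\in\mathcal F_g$.

The target points are independent of the reference and calibration points. Let $W$ be any of $W_0,KW_1,\dots,KW_4$, and let $g$ be a target group of subspace $a$. By (\ref{eerr}), (\ref{emain}) and Chernoff's bound, conditionally on the reference and calibration points,
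\[
\Prob\Big(\frac1{|g|}\sum_{i\in g}W(x_i)>(1+\epsilon')\lambda\Big)\le e^{-\omega\lambda^2(1/2+\epsilon'-o(1))}=P^{-1-2\epsilon'+o(1)}.
\]
There are at most $P$ groups. So w.h.p.\ all of them satisfy $Y_g(f)-y_a(f)\le(1+\epsilon')(1+4/K)\sqrt{2\Lambda}$. Replacing $f$ by $-f$ gives the lower bound and completes a).

For b), the coordinates of $\bar\ell_a-\bar\ell_b$ and of $\bar\ell_a^*-\bar\ell_b^*$ are at most $K\delta_{ab}/\sqrt r$ in absolute value. The two vectors differ in at most $\eta r$ places, and $S_{ab}(f)=\sqrt\omega\,\ip\one{\bar\ell_a^*-\bar\ell_b^*}$. Since $\|w-\one\|\lesssim1/\gamma$ by (\ref{ebeta}),
\[
|y_a(f)-y_b(f)-S_{ab}(f)|\le\sqrt\omega\,K\delta_{ab}\big(\|w-\one\|+2\eta\sqrt r\big)=o\big(\sqrt{\omega N}\,\delta_{ab}\big).
\]
This is $o(S_{ab})$ by Lemma \ref{lsep}.

For c), write $\ip w{e}=Z+W_1+W_2+\ip{w-\one}{e}$. For every $f$ we have $\E_RZ^2\le K^2$, so (\ref{ebasic}), (\ref{evar}) and (\ref{ebeta}) give $\E_x\ip we^2\lesssim\gamma^{-2}$ w.h.p. Summing over $f$, the conditional mean of $\|Y_g-y_{z_g}\|_\infty^2$ is $\lesssim\gamma^{-2}$. The expected fraction of target groups for which this norm exceeds $\tau/2$ is therefore $\lesssim(\gamma\tau)^{-2}=\Lambda^{-23/50}$. Markov's inequality gives c).
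\end{proof}

\section{Proofs of results in Section \ref{sconv}}\label{appB}
Both proofs use the following construction. Suppose that each index has a type, and that a law is prescribed for each unordered pair of types. Let $x_i$ consist of the type of $i$, a uniform $t_i\in\{1,\dots,N^3\}$ and a uniform $U_i\in[0,1)^{N^3}$, all independent. Let $\theta(x_i,x_j)$ be the quantile of order $U_i(t_j)+U_j(t_i)\bmod1$ of the prescribed law. Given $x_i$ and the type of $j$, this angle has the prescribed law. With probability at least $1-1/N$ the $t_i$ are distinct, and the angles are then mutually independent given the types.

\begin{proof}[Proof of Theorem \ref{tconv}]
Use the construction with types $z_i$ and laws $F_{ab}$. It satisfies Assumption \ref{a1}, and at a cost of $1/N$ in probability we may treat the angles as mutually independent. Let $\mathcal L$ denote the likelihood. We show that, for each true labelling $z$, the sum $\sum_{z'}\mathcal L(z')/\mathcal L(z)$ over admissible labellings tends to infinity in probability. Then the posterior mass of $z$ tends to zero in probability. This suffices, because at most $L!$ labellings give the same partition, so the probability of success with posterior mass at most $t$ is at most $L!\,t$.

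Let $a,b$ attain the minimum in $J$, and put $D_c=D_B(F_{ac},F_{bc})=O(\Lambda/(\omega N))$. Select $\lceil P^{1-\epsilon/4}\rceil$ initial clusters from each of these two subspaces, and let $S$ be the set of all their points. For a selected cluster $g$, consider the angles between $g$ and the complement of $S$. Let $X_g$ be the change in their log-likelihood when the label of $g$ is switched between $a$ and $b$. The $X_g$ are independent.

The law $\tilde F_c$ proportional to $\sqrt{dF_{ac}\,dF_{bc}}$ is Gaussian. Choose the coordinate $u$ in which it is standard. Then $F_{bc}$ and $F_{ac}$ have densities $e^{U/2-k_+}$ and $e^{-U/2-k_-}$ with respect to $\tilde F_c$, where $U$ is a linear combination of $u$ and $u^2-1$ whose coefficients tend to zero. With $v^2=\int U^2\,d\tilde F_c$, Taylor expansion gives $k_\pm=v^2/8+O(v^3)$, while $D_c=(k_++k_-)/2$. So under $\tilde F_c$ the log-likelihood ratio $U-k_++k_-$ has mean $O(D_c^{3/2})$ and variance $O(D_c)$.

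Under the product of these laws, $X_g$ thus has mean $o(1)$ and variance $O(\Lambda)$. Hence $|X_g|\le\Lambda^{2/3}$ with probability at least $1/2$. The true law has density $e^{-J'-X_g/2}$ with respect to this product, for a constant $J'\le\omega J$. It follows that
\[
\Prob(X_g\ge-\Lambda^{2/3})\ge\tfrac12e^{-\omega J-\Lambda^{2/3}/2}\ge P^{-1+\epsilon-o(1)}.
\]
With probability tending to one, each of the two subspaces has at least $P^{\epsilon/2}$ selected clusters with this property. Match them into at least $P^{\epsilon/2}$ disjoint couples $(g,h)$, with one cluster from each subspace.

Exchanging the labels in a couple preserves the sizes $N_c$. It changes the log-likelihood by $X_g+X_h+X_{gh}$, where $X_{gh}$ involves only angles inside $S$ and is independent of all the variables used to choose the couples. The number of these angles whose law changes is $O(\omega^2P^{1-\epsilon/4})$. Each law moves by Bhattacharyya distance $O(\Lambda/(\omega N))$; for the angles inside $g$ or $h$ this follows from the triangle inequality for $H$. The total distance is $O(\Lambda P^{-\epsilon/4})=o(1)$. So $\E(e^{X_{gh}/2}-1)^2=o(1)$, and $\Prob(X_{gh}<-1)=o(1)$.

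With probability tending to one, at least half of the couples have $X_{gh}\ge-1$. Then
\[
\sum_{z'}\mathcal L(z')/\mathcal L(z)\ge\tfrac12P^{\epsilon/2}e^{-2\Lambda^{2/3}-1}\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{tone}]
Give index $i$ a type $s_i\in\{-1,1\}^q$. Its first coordinate encodes $z_i$, and the others are independent uniform signs. Let $F_0$ be the measure $\min(F,F')$ normalized to have mass one. Prescribe the law
\[
F_0+2^{q-1}(F-F_0)\ \text{ if }s_i=s_j,\qquad F_0+2^{q-1}(F'-F_0)\ \text{ if }s_i=-s_j,\qquad F_0\ \text{ otherwise}.
\]
These are probability measures, because $F,F'\ge(1-2^{1-q})F_0$. Given $x_i$ and $z_j$, averaging over the other coordinates of $s_j$ shows that $\theta_{ij}$ has law $F$ if $z_i=z_j$ and law $F'$ otherwise. So, given the labels, Assumption \ref{a1} holds.

The construction is symmetric in the $q$ coordinates. An algorithm therefore returns each of the $q$ coordinate partitions with the same probability $p$. These partitions are distinct except with probability at most $q^22^{-N}$. Hence $qp\le1+q^32^{-N}$.
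\end{proof}

\section{Proof of the result in Section \ref{sfin}}\label{appC}
\begin{proof}[Proof of Theorem \ref{tfinite}]
Write $\|\cdot\|_s$ for the $L^s$ norm. We use Rio's inequality \cite[Theorem 2.1]{rio}: martingale differences $U_j$ satisfy $\|\sum_jU_j\|_s^2\le(s-1)\sum_j\|U_j\|_s^2$ for $s\ge2$.

Consider either of the two samples of angles, standardized to have law $\mathcal N(0,1)$. Let its size be $n\ge\omega^2/4$. Divide it into stars. Within $I$, the star at $j$ consists of the $\theta_{ij}$ with $i\in I$ and $i<j$. Between the clusters, the star at $j\in I'$ consists of all $\theta_{ij}$ with $i\in I$. In both cases there are at most $2n/\omega$ nonempty stars.

By Lemma \ref{lstar}, the $n_j$ angles in a star are independent standard Gaussian variables. The same lemma shows that the star sums of $\theta$ and of $\theta^2-1$ are martingale differences when the points are revealed in order, those of $I$ first.

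A star sum of $\theta$ has squared $L^s$ norm at most $sn_j$. A star sum $U$ of $\theta^2-1$ is a centred chi-squared variable. Integration by parts gives $\E|U|^s=2(s-1)\E[(U+n_j)|U|^{s-2}]$. Hence $\|U\|_s^2\le2s\|U\|_s+2sn_j$, and so $\|U\|_s^2\le4s^2+4sn_j$.

Let $A_1$ and $A_2$ be the averages of $\theta$ and $\theta^2-1$ over the sample, and put $u=s/\omega\le1/50$. Rio's inequality gives
\[
\|A_1\|_s^2\le s^2/n\le4u^2,\qquad\|A_2\|_s^2\le4s^2(1+2u)/n\le17u^2.
\]
By Markov's inequality, $|A_1|\le6u$ and $|A_2|\le12u$ with probability at least $1-2e^{-s}$. The sample variance $V=\frac n{n-1}(1+A_2-A_1^2)$ then satisfies $|V-1|\le14u$, since $1/(n-1)\le u/2$. By (\ref{eDB}),
\[
D_B\big(\mathcal N(A_1,V),\mathcal N(0,1)\big)\le\frac{A_1^2}{4(1+V)}+\frac{(V-1)^2}{16V}\le25u^2.
\]
So, with probability at least $1-4e^{-s}$, both fitted laws are within Hellinger distance $5u$ of the true ones. The triangle inequality completes the proof.
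\end{proof}

\end{document}
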